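\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\mcal}{\mathcal}
\newcommand{\B}{\mathsf{B}}

\title{Limits of Distributed Interference Cancellation among Many Identical Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $K$-user Gaussian multiple access channel in which every transmitter knows its own independent Gaussian interference non-causally. If the users form $m$ classes of identical users and do not cooperate, we characterize the region of total class rates to within $13m$ bits, for all class sizes, powers and interference variances. In particular, $K$ identical users with fixed power $P$ and fixed interference variance $Q\ge P$ have sum capacity $\frac{P}{2Q}\log\frac{K}{\log K}+O(1)$. We then let $K$ identical users exchange $K\B$ nats per channel use, divided freely among the links between them. For fixed $P,Q,\B>0$ the sum capacity becomes $\frac{1+b^*}{2}\log K+O((\log\log K)^2)$, where $b^*$ is the largest $b\le1$ with $bQe^{-2\B/b}\le P$. Both converses come from lower bounds, uniform in the block length, on the entropy of the interference left at the receiver.
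\end{abstract}

\section{Introduction}
A transmitter that knows an additive Gaussian interference in advance loses nothing to it \cite{Costa}. If the interference is a sum of pieces known to different transmitters, the pieces have to be handled separately, and a loss remains \cite{Philosof}. This paper asks how the loss behaves when the transmitters are many. Each new user brings more power, but it also brings an interference that no other user knows.

The channel is the $K$-user \emph{dirty multiple access channel} (MAC)
\begin{align*}
y=\sum_{i=1}^K x_i+\sum_{i=1}^K s_i+z ,
\end{align*}
where $z\sim\mcal N(0,1)$. The users are divided into $m$ classes, and class $j$ has $K_j$ members. A member $i$ of class $j$ has a message $w_i$ and knows its white interference $s_i\sim\mcal N(0,Q_j)$ non-causally. Its expected power, averaged over the block, is at most $P_j$. Here $P_j,Q_j>0$, and all messages, interferences and noises are independent. We write $R_j$ for the \emph{total} rate of class $j$. When $m=1$ we call the users identical and drop the class index.

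Philosof \emph{et al.} \cite{Philosof} showed that lattice strategies are nearly optimal when the interferences are infinitely strong. Wang \cite{WangCoop} treated arbitrary variances for two users, with and without cooperation links. He also remarked that his layered lattice scheme is within a gap of capacity that depends only on $K$. The sequel \cite{WangK} proves this, without cooperation, with a gap of order $K\log K$. Later work includes inner bounds based on compute-and-forward \cite{ZhuGastpar} and the sum capacity for two users with a single interference \cite{Yang}. Cooperation without interference, or with an interference known to both transmitters, is treated in \cite{Willems} and \cite{Bross}.

These results leave the growth of capacity with $K$ open, even for identical users. For such users the sum rate achieved in \cite{WangK} is $\frac12\log^+(\frac1K+P)$, which is bounded in $K$, while the outer bound there is $\frac12\log K+O(1)$.

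\subsection*{Main Contribution}
Without cooperation, we give inner and outer bounds whose gap depends on the number of classes and not on their sizes (Theorem~\ref{thm:gap}). For identical users with fixed $P\le Q$, they show that the rate of the layered scheme can be improved by $\frac{P}{2Q}\log\frac{K}{\log K}$ and no further, up to a term bounded in $K$. For $P<Q$, therefore, neither bound of \cite{WangK} has the right leading term. With cooperation, we find the leading term of the sum capacity of identical users for every fixed positive cooperation rate per user (Theorem~\ref{thm:coop}). The converse allows any number of rounds.

The schemes combine familiar ingredients: direct cancellation \cite{Kotagiri}, scalar lattice strategies \cite{ErezShamai}, time sharing, and compression over the cooperation links \cite{WangCoop}. The converses are the main part of the paper. They use the fact that a typical user adds little entropy to a large sum. Consequently, several \emph{correlated} copies of users also add little. The correlation can be chosen so that the copies imitate a smooth noise, and this forces the large sum to have high entropy already.

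The first of these facts follows from the submodularity of entropy \cite{KV}, \cite{Madiman}. Studying the entropy of sums scale by scale is Hochman's method \cite{Hochman}. His theorems are for a fixed dimension, whereas our estimates must be uniform in the block length. Varying the noise level in a dirty MAC converse appears in \cite{Yang}. Other borrowed devices are credited where they are used.

\subsection*{Notations}
The block length is $N$, and boldface letters are vectors in $\mathbb R^N$. Logarithms are natural, and rates are in nats unless bits are specified. We write $\mcal C(x)=\frac12\log(1+x)$, $(x)^+=\max\{x,0\}$, $\log^+x=(\log x)^+$, and $\mathbb I\{\cdot\}$ for an indicator. The norm of a matrix is the Frobenius norm. The symbols $z_t$ and $\mb z_t$ denote white Gaussian noise of variance $t$, independent of everything else; we call $t$ a \emph{level}. Fisher information is denoted by $J$. De Bruijn's identity \cite{CoverThomas} states that $\frac{d}{dt}h(\mb a+\mb z_t)=\frac12J(\mb a+\mb z_t)$ whenever $\E\|\mb a\|^2<\infty$.

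\section{Without Cooperation}
Suppose that class $j$ subtracts its interference during a fraction $b_j$ of the time, which leaves each member the power $p_j=P_j-b_jQ_j$. During the remaining time, rounding to a lattice keeps the levels below $p_j$ usable. The levels above $K_jQ_j$ are usable in any case, and the levels in between are lost. We show that this accounting is accurate to within a constant per class.

\subsection{Main Result}
Call $b=(b_1,\dots,b_m)$ \emph{feasible} if $0\le b_j\le\min\{1,P_j/Q_j\}$ for every $j$. For such $b$, let
\begin{align*}
p_j=P_j-b_jQ_j,\qquad \tau_b(t)=\min\{b_j:\ p_j\le t<K_jQ_j\},
\end{align*}
where the minimum of the empty set is $1$. For a nonempty set $\mcal S$ of classes, let
\begin{align*}
T_{\mcal S}=\max\Big\{1,\ \max_{j\in\mcal S}K_jp_j\Big\},\qquad
\Psi_b(\mcal S)=\int_1^{T_{\mcal S}}\tau_b(t)\,\frac{dt}{2t}.
\end{align*}

\begin{lemma}[Outer Bound Without Cooperation]\label{lem:out}
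If $(R_1,\dots,R_m)$ is achievable, there is a feasible $b$ such that
\begin{align*}
\sum_{j\in\mcal S}R_j\le\Psi_b(\mcal S)+5.3\,m\quad\text{for all }\mcal S .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:out}.
\end{proof}

\begin{lemma}[Achievable Rates Without Cooperation]\label{lem:in}
A nonnegative $(R_1,\dots,R_m)$ is achievable if, for some feasible $b$,
\begin{align*}
\sum_{j\in\mcal S}R_j\le\big(\Psi_b(\mcal S)-3.3\,m\big)^+\quad\text{for all }\mcal S .
\end{align*}
\end{lemma}
\begin{proof}
See Section~\ref{sec:ach}.
\end{proof}

\begin{theorem}[Gap Independent of the Class Sizes]\label{thm:gap}
Every nonnegative tuple in the outer bound can be moved into the inner bound by removing at most $13m$ bits in total from its coordinates.
\end{theorem}

\begin{corollary}[Identical Users]\label{cor:sym}
For all $K$, $P$ and $Q$, the sum capacity $C_K$ of $K$ identical users is within $9$ bits of
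\begin{align}\label{eq:F}
\max_{0\le b\le\min\{1,P/Q\}}\Big\{b\,\mcal C\big(K(P-bQ)\big)+(1-b)\,\mcal C(P-bQ)\Big\}.
\end{align}
For fixed $P\le Q$ and $K\to\infty$,
\begin{align*}
C_K=\frac{P}{2Q}\log\frac{K}{\log K}+O(1).
\end{align*}
\end{corollary}
The theorem and the corollary are deduced from the two lemmas in Appendix~\ref{app:gap}.

\subsection{Achievability}\label{sec:ach}
Fix a feasible $b$, and let $\theta\in[0,1]$ be the relative position in the block. Class $j$ is \emph{clean} at time $\theta$ if $\theta<b_j$, and \emph{dirty} otherwise.

{\flushleft\it Encoding}\par
A user $i$ of class $j$ sends $x_i=c_i+u_i-s_i$. The symbol $c_i$ comes from a Gaussian codebook of power $p_j/2$ and depends only on $w_i$. If the class is clean, $u_i=0$. If it is dirty, $u_i$ is the point of $\Delta_j\mathbb Z$ nearest to $s_i$, where $\Delta_j$ is the largest integer power of $2$ with $\Delta_j^2\le6p_j$. When $p_j=0$, a dirty user takes $u_i=s_i$.

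Expanding the squared rounding error in a Fourier series gives
\begin{align*}
\E(u_i-s_i)^2=\Delta_j^2\Big(\frac1{12}+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}e^{-2\pi^2k^2Q_j/\Delta_j^2}\Big)\le\frac{\Delta_j^2}{12}\le\frac{p_j}2 .
\end{align*}
The average power is thus at most $b_jQ_j+p_j=P_j$. Also $\E u_i=0$ and $|u_i|\le2|s_i|$.

{\flushleft\it Decoding}\par
The receiver sees a memoryless MAC with inputs $c_i$ and independent additive noise $v_\theta+z$, where $v_\theta=\sum_iu_i$. Put $T'=\sum_{j\in\mcal S}K_jp_j/2$. By the MAC coding theorem with time sharing and de Bruijn's identity, class rates are achievable if, for every $\mcal S$,
\begin{align}\label{eq:mac}
\sum_{j\in\mcal S}R_j\le\int_0^1\big[h(v_\theta+z_{1+T'})-h(v_\theta+z_1)\big]d\theta
=\int_0^1\!\!\int_1^{1+T'}tJ(v_\theta+z_t)\,\frac{dt}{2t}\,d\theta .
\end{align}

Fix a level $t$ and a time $\theta<\tau_b(t)$. Every dirty class has either $p_j>t$ or $K_jQ_j\le t$. The lattices are nested, so the dirty classes with $p_j>t$ together contribute a point of $\Delta\mathbb Z$, where $\Delta$ is the smallest of their steps. Let $\zeta$ be the rest of $v_\theta+z_t$. Its second moment $V$ satisfies
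\begin{align*}
V\le t+\sum_{j:\,K_jQ_j\le t}4K_jQ_j .
\end{align*}

Integration by parts and the Cauchy--Schwarz inequality give $(\E\phi'(Y))^2\le J(Y)\,\E\phi(Y)^2$. Take $Y=v_\theta+z_t$ and $\phi(y)=\sin\omega y$ with $\omega=2\pi/\Delta$. Then $\E\phi'(Y)=\omega\E\cos\omega\zeta\ge\omega(1-\omega^2V/2)$ and $\E\phi(Y)^2\le\omega^2V$. Hence
\begin{align*}
J(v_\theta+z_t)\ge 1/V-\omega^2 ,
\end{align*}
an inequality that is trivial when $\omega^2V>1$. If no dirty class has $p_j>t$, it holds with $\omega=0$ by the Cram\'er--Rao bound.

Since $\Delta_j^2>3p_j/2$, we have $(2\pi/\Delta_j)^2<27/p_j$. Using also $J\ge0$, we get $tJ(v_\theta+z_t)\ge1-\sum_je_j(t)$, where
\begin{align*}
e_j(t)=\frac{4K_jQ_j}{t+4K_jQ_j}\,\mathbb I\{t\ge K_jQ_j\}+\min\Big\{1,\frac{27t}{p_j}\Big\}\,\mathbb I\{t<p_j\}.
\end{align*}
Now $\int_0^\infty e_j(t)\frac{dt}{2t}\le\frac12\log5+\frac12(1+\log27)<2.953$, and $1+T'\ge T_{\mcal S}/2$. The right side of \eqref{eq:mac} is therefore at least
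\begin{align*}
\Psi_b(\mcal S)-\tfrac12\log2-2.953\,m\ \ge\ \Psi_b(\mcal S)-3.3\,m .
\end{align*}
This proves Lemma~\ref{lem:in}.

\begin{remark}
The binary expansion model of \cite{WangK} retains only the rounded values of $\frac12\log_2P$ and $\frac12\log_2Q$. These agree for $(P,Q)=(5,15)$ and $(15,15)$, yet the two sum capacities differ by $(\frac13+o(1))\log K$. So no formula in the parameters of that model has error $o(\log K)$, even for identical users.
\end{remark}

\begin{remark}
Our constants are not optimized, and for small $K$ the gaps in \cite{WangCoop} and \cite{WangK} are smaller. We do not know whether the growth with $m$ can be avoided.
\end{remark}

\section{With Cooperation}
We now take $K$ identical users who confer before transmitting. The conference is a finite sequence of strings whose senders, recipients and lengths are fixed by the code. Each string is a function of the sender's message, its interference sequence, and the strings it has received. The total length is at most $NK\B$ nats, and the code may divide it among the links in any way. Let $C_K(\B)$ be the sum capacity.

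\subsection{Main Result}
Fix $P,Q,\B>0$ and let $K\to\infty$. Implied constants depend only on $P$, $Q$ and $\B$. Define
\begin{align*}
b^*=\max\big\{b\in(0,1]:\ bQe^{-2\B/b}\le P\big\}.
\end{align*}

\begin{lemma}[Outer Bound With Cooperation]\label{lem:outc}
We have $C_K(\B)\le\frac{1+b^*}2\log K+O((\log\log K)^2)$. This remains true if every transmitter hears every string.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:outc}.
\end{proof}

\begin{lemma}[Achievable Rate With Cooperation]\label{lem:inc}
We have $C_K(\B)\ge\frac{1+b^*}2\log K-O(\log\log K)$. Two rounds on a star network suffice.
\end{lemma}
\begin{proof}
See Section~\ref{sec:achc}.
\end{proof}

The two lemmas give the following.

\begin{theorem}[Growth of the Sum Capacity]\label{thm:coop}
For identical users and fixed $P,Q,\B>0$,
\begin{align*}
C_K(\B)=\frac{1+b^*}{2}\log K+O\big((\log\log K)^2\big).
\end{align*}
\end{theorem}

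\subsection{Achievability}\label{sec:achc}
Let $\epsilon=1/\log K$, $b=(1-\epsilon)b^*$ and $L=\lfloor\epsilon^3K\rfloor$. We cut the block into sub-blocks of length $n$ and call the first $\lceil bn\rceil$ positions of each one clean.

{\flushleft\it Encoding}\par
{\flushleft 1) Compression}: Each user quantizes its interference on the clean positions at about $\B/b^*$ nats per sample. By the Gaussian rate-distortion theorem with a spherical codebook, for large $n$ there is such a quantizer with index length at most $(1-\epsilon/2)n\B$, total mean squared error at most $(1-\epsilon/2)nP$, and reproduction points of norm at most $\sqrt{nQ}$.

Subtracting the mean of the reproduction does not increase the error. So we may assume that the reproduction $\hat s_i$ has zero mean, $\E\|\hat s_i\|^2\le nQ$ and $\|\hat s_i\|\le2\sqrt{nQ}$. User $i$ sends its indices and its message to Tx1, and transmits $\hat s_i-s_i$ on the clean positions.

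{\flushleft 2) Beamforming}: Tx1 rounds $\sum_i\hat s_i$ to the nearest integer vector $q$, with $q=0$ off the clean positions. This vector lies in a ball of radius $O(K\sqrt n)$, so $O(n\log K)$ nats describe it. Tx1 sends $q$ and all the messages to $L$ transmitters. Each of them adds $(c-q)/L$ to its signal, where $c$ is a Gaussian codeword of power $\epsilon^3L^2$ that carries all the messages.

The sum rate will be $O(\log K)$, so the conference uses at most $(1-\epsilon/2)K\B+O(L\log K)$ nats per channel use. The added signal has power $O(\epsilon^3+K/L^2)=o(\epsilon^2)$. For large $K$ the conference is therefore within its budget, and the power constraints hold by the triangle inequality.

{\flushleft\it Decoding}\par
The receiver sees $c$ plus a noise that is independent of the messages and i.i.d.\ across sub-blocks. On the clean positions this noise is $\sum_i\hat s_i-q+z$, with second moment at most $5/4$ per position. Elsewhere it has variance $1+KQ$. For Gaussian inputs, independent Gaussian noises with these second moments minimize the mutual information. Thus for large $K$ we achieve the sum rate
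\begin{align*}
b\,\mcal C\Big(\frac{\epsilon^3L^2}{5/4}\Big)+(1-b)\,\mcal C\Big(\frac{\epsilon^3L^2}{1+KQ}\Big)=\frac{1+b^*}2\log K-O(\log\log K).
\end{align*}
This proves Lemma~\ref{lem:inc}.

\begin{remark}
The coefficient of $\log K$ reaches its full-cooperation value $1$ exactly when $\B\ge\frac12\log(Q/P)$. As $\B\downarrow0$ it tends to $\frac12+\frac12\min\{1,P/Q\}$, which is $\frac12$ more than without cooperation. The difference is the beamforming gain, which is bounded for the two users of \cite{WangCoop}. Theorem~\ref{thm:coop} is not a constant-gap result, and we leave the second-order term open.
\end{remark}

\appendices
\section{Converse Proofs}
Fix a code, and put $\mb u_i=\mb x_i+\mb s_i$ and $\mb v=\sum_i\mb u_i$. Let $\Omega$ consist of the messages and, if there is a conference, all of its strings. Then $\mb u_i$ is a function of $(\mb s_i,\Omega)$.

The $\mb s_i$ are conditionally independent given $\Omega$. To see this, reveal the messages first and then the strings in order. Each string restricts only its sender's interference. So the conditional law remains a product, and only one factor changes at each step.

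For a random vector $\mb a$ with finite second moment, define
\begin{align*}
H_t(\mb a)=\frac1Nh(\mb a+\mb z_t\,|\,\Omega),\qquad
\lambda_t(\mb a)=2t\frac{d}{dt}H_t(\mb a)=\frac tNJ(\mb a+\mb z_t\,|\,\Omega).
\end{align*}
We use three standard facts, in which $\mb a,\mb a',\mb a''$ are conditionally independent given $\Omega$.
\begin{itemize}
\item[(F1)] $H_t(\mb a)$ is concave in $t$, and $0\le\lambda_t(\mb a)\le1$.
\item[(F2)] $\lambda_t(\mb a+\mb a')\le\lambda_t(\mb a)$.
\item[(F3)] $0\le H_t(\mb a+\mb a'+\mb a'')-H_t(\mb a'+\mb a'')\le H_t(\mb a+\mb a')-H_t(\mb a')$.
\end{itemize}
The first two hold because convolution reduces Fisher information. The third is data processing, since each difference is a normalized mutual information with $\mb a$.

\subsection{Adding Correlated Copies of Users}
Consider $K$ users with $\sum_i\E\|\mb u_i\|^2\le NK\sigma^2$. By \emph{random labeling} we mean renumbering them by an independent uniform permutation, which is then included in $\Omega$. This does not change $H_t$ of their sum.

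\begin{claim}\label{cl:copy}
Label the users randomly. Let $\ell\le k$, $r$ and $d$ be positive integers with $d+r(k-\ell)\le K$, and let $\mb v'=\sum_{i>d}\mb u_i$. Suppose that
\begin{itemize}
\item the tuple $(\mb a,\mb c_1,\dots,\mb c_r)$ is conditionally independent of $(\mb u_i)_{i>d}$ given $\Omega$;
\item each $\mb c_j$ has the same conditional law as the sum of $\mb u_i$ over some fixed $\ell$-subset of $\{1,\dots,d\}$;
\item $\E\|\mb a-\sum_{j=1}^r\mb c_j\|^2\le N\delta$.
\end{itemize}
Then, for $\eta>0$ and $t>r\eta$,
\begin{align*}
H_t(\mb v'+\mb a)-H_t(\mb v')\le\frac{r\ell}{k}\,\mcal C\Big(\frac{k\sigma^2}{\eta}\Big)+\mcal C\Big(\frac{\delta}{t-r\eta}\Big).
\end{align*}
\end{claim}
\begin{proof}
By the random labeling, $H_\eta$ of the sum of any $i$ users is a number $f(i)$ that depends only on $i$. The function $f$ is concave by (F3). Conditional variances add, so $f(k)-f(0)\le\mcal C(k\sigma^2/\eta)$. Hence $f(k)-f(k-\ell)\le\frac\ell k\mcal C(k\sigma^2/\eta)$.

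Split $\mb v'+\mb z_t$ into conditionally independent parts $\mb n_0,\dots,\mb n_r$. Each of $\mb n_1,\dots,\mb n_r$ consists of $k-\ell$ users and Gaussian noise of variance $\eta$. The part $\mb n_0$ consists of the remaining users and noise of variance $t-r\eta$. Put $\mb c_0=\mb a-\sum_{j\ge1}\mb c_j$. Then
\begin{align*}
N\big[H_t(\mb v'+\mb a)-H_t(\mb v')\big]
&=I\Big((\mb c_j)_{j=0}^r;\ \sum_{j=0}^r(\mb c_j+\mb n_j)\,\Big|\,\Omega\Big)\\
&\overset{\rm(a)}\le I\big((\mb c_j)_{j=0}^r;\,(\mb c_j+\mb n_j)_{j=0}^r\,\big|\,\Omega\big)
\overset{\rm(b)}\le\sum_{j=0}^rI(\mb c_j;\mb c_j+\mb n_j\,|\,\Omega).
\end{align*}
Step (a) is data processing. Step (b) holds for parallel channels with independent noises, however the inputs depend on each other. The term $j=0$ is at most $N\mcal C(\delta/(t-r\eta))$, and every other term equals $N[f(k)-f(k-\ell)]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:out}}\label{app:out}
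We may assume $\E\mb x_i=0$, since the receiver can add a known mean back. For a user $i$ of class $j$, write
\begin{align*}
\mb x_i=-A_i\mb s_i+\mb x_i',\qquad A_i=-\E[\mb x_i\mb s_i^T]/Q_j ,
\end{align*}
so that $\mb x_i'$ is uncorrelated with $\mb s_i$. Let $\beta_j$ be the class average of $\|A_i\|^2/N$, and let $\nu_j=P_j-\beta_jQ_j$. By the power constraint, the class average of $\E\|\mb x_i'\|^2/N$ is at most $\nu_j$. We choose
\begin{align}\label{eq:b}
b_j=\min\Big\{1,\ \beta_j+\frac{5\nu_j}{6Q_j}\Big\}.
\end{align}
This $b$ is feasible, and $\nu_j\le6p_j$. The next claim says that class $j$ really does spoil the levels between $p_j$ and $K_jQ_j$, except for a fraction $b_j$.

\begin{claim}\label{cl:class}
Let $\mb v_j$ be the sum of $\mb u_i$ over class $j$. Then
\begin{align*}
\int_{p_j\le t<K_jQ_j}\big(\lambda_t(\mb v_j)-b_j\big)^+\frac{dt}{2t}\le4.3 .
\end{align*}
\end{claim}
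\begin{proof}
Drop the class index from the parameters. By (F1) we may assume $b<1$, so that $b=\beta+5\nu/(6Q)$.

{\flushleft 1) Levels $p\le t\le Q$}: Let $M_i$ and $M_i'$ be the covariance matrices of $\mb u_i$ and $\mb x_i'$, so that $M_i=Q(I-A_i)(I-A_i)^T+M_i'$. Define
\begin{align*}
D_i(t)=\frac1{2N}\log\det\big(2\pi e(M_i+tI)\big)-H_t(\mb u_i).
\end{align*}
Then $ND_i(t)$ is the average relative entropy of the conditional law of $\mb u_i+\mb z_t$ with respect to $\mcal N(0,M_i+tI)$. It is nonnegative, and it is nonincreasing in $t$ by data processing.

As in state masking \cite{MerhavShamai}, linear estimation of the Gaussian vector $\mb s_i$ gives
\begin{align*}
NH_t(\mb u_i)-h(\mb z_t)=I(\mb s_i;\mb u_i+\mb z_t\,|\,\Omega)\ge I(\mb s_i;\mb u_i+\mb z_t)\ge\frac12\log\frac{\det(M_i+tI)}{\det(M_i'+tI)} .
\end{align*}
So $D_i(t)\le\frac1{2N}\log\det(I+M_i'/t)$. The class average $D$ of the $D_i$ therefore satisfies $D(t)\le\mcal C(\nu/t)\le\frac12\log7$ for $t\ge p$.

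Next,
\begin{align*}
t\tr(M_i+tI)^{-1}\le\tr\Big(I+\frac Qt(I-A_i)^T(I-A_i)\Big)^{-1}\le\|A_i\|^2+\frac{Nt}Q .
\end{align*}
For the last step, note that $Q$ times the middle term is the least mean squared error in estimating $\mb s_i$ from $(I-A_i)\mb s_i+\mb z_t$. Using the observation itself as the estimate gives error $Q\|A_i\|^2+Nt$.

Differentiating $D_i$, averaging over $i$ and using (F2), we obtain $\lambda_t(\mb v_j)\le\beta+t/Q-2tD'(t)$. Since $\beta\le b$ and $D'\le0$, these levels contribute at most $\frac12+\frac12\log7$.

{\flushleft 2) Levels $3Q\le t\le KQ/8$}: This range is empty unless $K\ge24$. The class average of $\E\|\mb u_i\|^2/N$ is at most $2(1+\beta)Q+\nu\le4Q$.

Label the class randomly. Independently of everything else, draw jointly Gaussian $\tilde{\mb s}_1,\tilde{\mb s}_2\sim\mcal N(0,QI)$ with cross-covariance $\frac Q2I$. For $i=1,2$, let $\tilde{\mb x}_i$ be the output of encoder $i$ on $(w_i,\tilde{\mb s}_i)$. Set
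\begin{align*}
\mb c_i=\tilde{\mb s}_i+\tilde{\mb x}_i,\qquad \mb a=\tilde{\mb s}_1+\tilde{\mb s}_2\sim\mcal N(0,3QI).
\end{align*}

Condition on the labeling for the moment, and let $g_i(\mb s_i)=\E[\mb x_i\,|\,\mb s_i]$. Write $g_i^{(n)}$ for its Hermite component of degree $n$. The component of degree $0$ vanishes, and that of degree $1$ is $-A_i\mb s_i$. The others have total squared $L^2$ norm at most $\E\|\mb x_i'\|^2$. The two messages are independent, so Mehler's formula gives
\begin{align*}
2\E\langle\tilde{\mb x}_1,\tilde{\mb x}_2\rangle=2\sum_{n\ge1}2^{-n}\big\langle g_1^{(n)},g_2^{(n)}\big\rangle_{L^2}
\le\sum_{i=1}^2\Big(\frac Q2\|A_i\|^2+\frac14\E\|\mb x_i'\|^2\Big).
\end{align*}
Adding $\E\|\tilde{\mb x}_1\|^2+\E\|\tilde{\mb x}_2\|^2$ and averaging over the labeling,
\begin{align*}
\frac1N\E\|\mb a-\mb c_1-\mb c_2\|^2\le3\beta Q+\frac52\nu=3Qb .
\end{align*}
The correlation thus favors the linear part of the encoders, which explains the factor $5/6$ in \eqref{eq:b}.

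Put $\gamma=t/(KQ)$, $\eta=\gamma t$ and $k=\lfloor K/2\rfloor$, and suppose first that $t>3Q+2\eta$. Apply Claim~\ref{cl:copy} to the class at level $t-3Q$, with $\ell=1$ and $r=d=2$. Since $H_{t-3Q}(\mb v'+\mb a)=H_t(\mb v')$, concavity gives
\begin{align*}
\frac{3Q}{2t}\lambda_t(\mb v')\le H_t(\mb v')-H_{t-3Q}(\mb v')\le\frac1k\log\Big(1+\frac{4kQ}\eta\Big)+\frac{3Qb}{2(t-3Q-2\eta)} .
\end{align*}
Multiply by $2(t-3Q-2\eta)/(3Q)$, and use $\lambda_t\le1$ and $23K/48\le k\le K/2$. With (F2) this yields
\begin{align*}
\lambda_t(\mb v_j)\le\lambda_t(\mb v')\le b+\frac{3Q}t+2\gamma+1.4\,\gamma\log\Big(1+\frac2{\gamma^2}\Big).
\end{align*}
If $t\le3Q+2\eta$, the right side is at least $1$ and the bound is trivial. These levels therefore contribute at most
\begin{align*}
\frac12+\frac12\int_0^{1/8}\Big[2+1.4\log\Big(1+\frac2{\gamma^2}\Big)\Big]d\gamma\le\frac12+\frac{2+1.4(\log129+2)}{16}<1.23 .
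\end{align*}

{\flushleft 3) Remaining levels}: By (F1), the intervals $[Q,3Q]$ and $[KQ/8,KQ]$ contribute at most $\frac12\log24$. The total is at most $\frac12+\frac12\log7+1.23+\frac12\log24<4.3$.
\end{proof}

We now bound the rates. Fix $\mcal S$, write $T=T_{\mcal S}$, and let $w_{\mcal S}$ be the messages of the classes in $\mcal S$. By Fano's inequality, with $\epsilon_N\to0$,
\begin{align*}
\sum_{j\in\mcal S}R_j-\epsilon_N&\le\frac1Nh(\mb v+\mb z_1\,|\,w_{\mcal S^c})-H_1(\mb v)\\
&\overset{\rm(a)}\le\frac1NI(w_{\mcal S};\mb v+\mb z_T\,|\,w_{\mcal S^c})+\int_1^T\lambda_t(\mb v)\frac{dt}{2t}\\
&\overset{\rm(b)}\le\mcal C\Big(\frac1T\sum_{j\in\mcal S}K_j\nu_j\Big)+\int_1^T\lambda_t(\mb v)\frac{dt}{2t}\\
&\overset{\rm(c)}\le\mcal C(6m)+\Psi_b(\mcal S)+4.3\,m .
\end{align*}
In (a) we raise the noise level in the first entropy from $1$ to $T$, and then add and subtract $H_T(\mb v)$. In (b) we reveal all the interferences. What remains unknown is $\mb z_T$ plus the sum of the independent zero-mean vectors $\mb x_i'$ of the classes in $\mcal S$. Step (c) uses $K_j\nu_j\le6T$, Claim~\ref{cl:class}, and the following consequence of (F1) and (F2):
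\begin{align*}
\lambda_t(\mb v)\le\tau_b(t)+\sum_{j=1}^m\big(\lambda_t(\mb v_j)-b_j\big)^+\,\mathbb I\{p_j\le t<K_jQ_j\}.
\end{align*}

Finally, $\mcal C(6m)\le m$. The vector $b$ depends on the code but not on $\mcal S$. It lies in a compact set, and $\Psi_b(\mcal S)$ is continuous in $b$ by bounded convergence. Passing to a subsequence of codes along which $b$ converges proves the lemma.

\subsection{Proof of Lemma \ref{lem:outc}}\label{app:outc}
Let $K$ be large, $\sigma=\sqrt P+\sqrt Q$ and $\ell=\lceil\log^2K\rceil$. Label the users randomly. All the estimates below are uniform in $N$ and in the code.

Following an idea from stochastic localization \cite{Eldan}, we observe the first $\ell$ users through strong Gaussian noise. For $i\le\ell$, let $\mb o_i=\mb u_i+\boldsymbol\xi_i$ with independent $\boldsymbol\xi_i\sim\mcal N(0,\ell I)$. Put
\begin{align*}
\mcal F=(\Omega,\mb o_1,\dots,\mb o_\ell),\qquad
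\Gamma=\sum_{i\le\ell}\Cov(\mb u_i\,|\,\mcal F),\qquad
\Sigma_i=\frac1Q\Cov(\mb s_i\,|\,\mcal F).
\end{align*}
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Gamma$ with eigenvalue at most $1$, and let $\alpha=\E\tr\Pi/N$. The range of $\Pi$ plays the role of the clean positions.

We first show that $\alpha$ cannot be much larger than $b^*$. The difficulty is that the conference may adapt $\Pi$ to the interferences, so the rate-distortion bound does not apply directly.

\begin{claim}\label{cl:rank}
$\alpha\le b^*+O(1/\log K)$.
\end{claim}
\begin{proof}
The interferences are independent, and the conference has entropy at most $NK\B$. The random labeling therefore gives $I(\mb s_i;\Omega)\le N\B$. For $i\le\ell$ it follows that
\begin{align*}
I(\mb s_i;\mcal F)=I(\mb s_i;\Omega)+I(\mb s_i;\mb o_i\,|\,\Omega)\le N\B+\frac{N\sigma^2}{2\ell}.
\end{align*}
By the Gaussian maximum entropy bound, the matrix $\Lambda=\sum_{i\le\ell}\log\Sigma_i$ satisfies
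\begin{align}\label{eq:trace}
\E\tr\Lambda\ge-N(2\ell\B+\sigma^2).
\end{align}

We next use Lieb's theorem \cite[Theorem 6]{Lieb}: for symmetric $G$, the map $\Sigma\mapsto\tr\exp(G+\log\Sigma)$ is concave on positive definite matrices. The map is also increasing, because both $\log$ and $\tr\exp$ are. Its use to build a supermartingale is due to Tropp \cite{Tropp}.

Reveal the labeling and the messages, then the strings one at a time, and then $\mb o_1,\dots,\mb o_\ell$. At each stage, form $\Sigma_i$ and $\Lambda$ from the current conditional laws. These laws have densities, so the $\Sigma_i$ are positive definite. Before the first string, $\Lambda=0$. Each later step changes at most one $\Sigma_i$. By the law of total covariance, the conditional mean of its new value is at most its old value in the semidefinite order. Jensen's inequality now shows that $\tr e^\Lambda$ is a supermartingale. At the end, therefore,
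\begin{align*}
\E\tr\big((I-\Pi)\Lambda\big)\le\E\tr e^\Lambda\le N .
\end{align*}
With \eqref{eq:trace}, this gives $\E\tr(\Pi\Lambda)\ge-N\ell\kappa$, where $\kappa=2\B+(\sigma^2+1)/\ell$.

We may assume $\alpha>b^*$. Then $b^*<1$, so $b^*Qe^{-2\B/b^*}=P$. Apply the inequality $x\ge c(1-\log c+\log x)$ to the eigenvalues of $\Sigma_i$, with $c=e^{-\kappa/\alpha}$. We get
\begin{align*}
\frac1{N\ell}\sum_{i\le\ell}\E\tr(\Pi\Sigma_i)\ge c\big[\alpha(1-\log c)-\kappa\big]=\alpha e^{-\kappa/\alpha}.
\end{align*}
On the other hand, $\mb s_i=\mb u_i-\mb x_i$. Subtract the conditional means given $\mcal F$, project by $\Pi$, and use the triangle inequality in $L^2$. This gives
\begin{align*}
\Big(\frac Q{N\ell}\sum_{i\le\ell}\E\tr(\Pi\Sigma_i)\Big)^{1/2}\le\Big(\frac{\E\tr(\Pi\Gamma)}{N\ell}\Big)^{1/2}+\sqrt P\le\ell^{-1/2}+\sqrt P .
\end{align*}
Hence
\begin{align*}
\big(\sqrt P+\ell^{-1/2}\big)^2\ge\alpha Qe^{-\kappa/\alpha}\ge\alpha Qe^{-\kappa/b^*}=\frac{\alpha}{b^*}\,P\,e^{-(\sigma^2+1)/(\ell b^*)},
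\end{align*}
and so $\alpha\le b^*+O(\ell^{-1/2})$.
\end{proof}

\begin{claim}\label{cl:square}
For every integer $1\le r\le2\sqrt K/\ell$,
\begin{align*}
H_{2r^2}(\mb v)-H_{2r}(\mb v)\le\frac\alpha2\log r+O(\log\ell).
\end{align*}
\end{claim}
\begin{proof}
Given $\mcal F$, draw $\mb c_1,\dots,\mb c_r$ independently from the conditional law of $\sum_{i\le\ell}\mb u_i$. Let
\begin{align*}
\mb a=r\sum_{i\le\ell}\E[\mb u_i\,|\,\Omega,\mb o_i]+\sqrt r\,\mb o_1 .
\end{align*}
Then $\E\|\mb a-\sum_j\mb c_j\|^2=r\E\tr\Gamma+r\E\|\mb o_1\|^2=O(Nr\ell)$.

Apply Claim~\ref{cl:copy} with $d=\ell$, $k=\lfloor K/r\rfloor$, $\eta=1$ and $t=2r$. Its first term is $O(r^2\ell\log K/K)=O(1)$, and its second term is $O(\log\ell)$. Thus
\begin{align}
H_{2r^2}(\mb v)-H_{2r}(\mb v)&\overset{\rm(a)}\le H_{2r^2}(\mb v')-H_{2r}(\mb v')\notag\\
&\overset{\rm(b)}\le H_{2r^2}(\mb v'+\mb a)-H_{2r}(\mb v'+\mb a)+O(\log\ell)\notag\\
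&\overset{\rm(c)}\le H_{2r^2}(\mb a)-H_{2r}(\mb a)+O(\log\ell).\label{eq:chain}
\end{align}
Steps (a) and (c) integrate (F2). Step (b) uses (F3) at level $2r^2$ and Claim~\ref{cl:copy} at level $2r$. Since $\E\|\mb a\|^2=O(Nr^2\ell^2)$, we have $H_{2r^2}(\mb a)\le\log r+O(\log\ell)$.

To bound $H_{2r}(\mb a)$ from below, we condition and change variables as in Rioul's proof of the entropy power inequality \cite{Rioul}. Let $\mcal G=(\Omega,(\mb o_i-\mb o_1)_{2\le i\le\ell})$. Given $\mcal G$, the vector $\mb a$ is a smooth function of $\mb o_1$. Differentiating Bayes' formula shows that $\E[\mb u_i|\Omega,\mb o_i]$ has Jacobian $\Cov(\mb u_i|\Omega,\mb o_i)/\ell$. So the map $\mb o_1\mapsto\mb a$ has Jacobian $\sqrt rI+\frac r\ell\Gamma$. This matrix is positive definite everywhere, so the map is injective, and
\begin{align*}
NH_{2r}(\mb a)\ge h(\mb a\,|\,\mcal G)=h(\mb o_1\,|\,\mcal G)+\E\log\det\Big(\sqrt rI+\frac r\ell\Gamma\Big).
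\end{align*}

Conditioning further on $\mb u_1,\dots,\mb u_\ell$ gives
\begin{align*}
h(\mb o_1\,|\,\mcal G)\ge h\big(\boldsymbol\xi_1\,\big|\,(\boldsymbol\xi_i-\boldsymbol\xi_1)_{2\le i\le\ell}\big)=h\Big(\frac1\ell\sum_{i\le\ell}\boldsymbol\xi_i\Big)=\frac N2\log2\pi e>0 .
\end{align*}
The eigenvalues of the Jacobian are at least $\sqrt r$ on the range of $\Pi$, and at least $r/\ell$ on its orthogonal complement. Therefore $H_{2r}(\mb a)\ge(1-\alpha/2)\log r-\log\ell$. Substituting both bounds into \eqref{eq:chain} proves the claim.
\end{proof}

It remains to cover the levels from $1$ to $K$. Let $\rho=K/\ell^2$, $n=\lceil\log_2\log K\rceil$, and $r_j=\lceil\rho^{2^{-j}}\rceil$ for $1\le j\le n$. Claim~\ref{cl:square} applies to every $r_j$. We have $r_1^2\ge\rho$, $r_j^2\ge r_{j-1}$ and $r_n\le3$, so the intervals $[2r_j,2r_j^2]$ cover $[6,2\rho]$. Also $\sum_j\log r_j\le\log K+n\log2$.

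Using (F1) on $[1,6]$ and $[2\rho,K]$, and then Claim~\ref{cl:rank}, we obtain
\begin{align*}
H_K(\mb v)-H_1(\mb v)\le\frac\alpha2\log K+O(n\log\ell)\le\frac{b^*}2\log K+O\big((\log\log K)^2\big).
\end{align*}
Since $H_K(\mb v)\ge\frac12\log(2\pi eK)$, the interference left at the receiver satisfies
\begin{align*}
\frac1Nh(\mb y\,|\,\Omega)=H_1(\mb v)\ge\frac{1-b^*}2\log K-O\big((\log\log K)^2\big).
\end{align*}
Finally, $\frac1Nh(\mb y)\le\frac12\log\big(2\pi e(1+K^2\sigma^2)\big)=\log K+O(1)$. By Fano's inequality the sum rate is at most $\frac1N[h(\mb y)-h(\mb y|\Omega)]+\epsilon_N$, which proves the bound. We never used which transmitters hear a given string, so the second assertion of the lemma holds too.

\section{Gap Analysis}\label{app:gap}
\subsection{Proof of Theorem \ref{thm:gap}}
Let $(R_j)$ satisfy the outer bound with the vector $b$, and number the classes so that $K_jp_j$ is nondecreasing. Define rates $0\le R_j'\le R_j$ by
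\begin{align*}
\sum_{j\le k}R_j'=\Big(\sum_{j\le k}R_j-8.6\,m\Big)^+,\qquad k=1,\dots,m .
\end{align*}
If $k$ is the largest element of $\mcal S$, then $\Psi_b(\mcal S)=\Psi_b(\{1,\dots,k\})$. Hence
\begin{align*}
\sum_{j\in\mcal S}R_j'\le\sum_{j\le k}R_j'\le\big(\Psi_b(\mcal S)-3.3\,m\big)^+ ,
\end{align*}
and $(R_j')$ lies in the inner bound. We removed at most $8.6m$ nats, which is less than $13m$ bits.

\subsection{Proof of Corollary \ref{cor:sym}}
Write $\Psi_b$ for $\Psi_b(\{1\})$. Let $p=P-bQ$ and $f(b)=\frac b2\log^+(Kp)+\frac{1-b}2\log^+p$. By the definition of $\tau_b$,
\begin{align*}
f(b)\le\Psi_b\le f(b)+\tfrac12\log^+(p/Q).
\end{align*}
If $p\le2Q$, the last term is at most $\frac12\log2$. If $p>2Q$, then $b=1$ is feasible and $P-Q\ge p/2$, so $\Psi_b\le\frac12\log^+(Kp)\le f(1)+\frac12\log2$.

Thus $\max_b\Psi_b$ lies between $\max f$ and $\max f+\frac12\log2$. So does \eqref{eq:F}, because $0\le\mcal C(x)-\frac12\log^+x\le\frac12\log2$. By Lemmas~\ref{lem:out} and \ref{lem:in}, $C_K$ is within $5.3+\frac12\log2$ nats of \eqref{eq:F}, which is less than $9$ bits.

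Now fix $P\le Q$. The second term in \eqref{eq:F} is bounded, so
\begin{align*}
C_K=\max_{0\le p\le P}\frac{P-p}{2Q}\log(1+Kp)+O(1).
\end{align*}
Put $K'=K/\log K$ and $p=x/\log K$. The choice $x=1$ gives at least $\frac P{2Q}\log K'-O(1)$. For $x\le1$, the objective is at most $\frac P{2Q}\log(1+K')$. For $x\ge1$ we have $\frac12\log K\le\log(1+Kp)\le\log(2xK')$, so the objective is at most
\begin{align*}
\frac P{2Q}\log K'+\frac P{2Q}\log(2x)-\frac x{4Q}.
\end{align*}
The sum of the last two terms is bounded above uniformly in $x$. This proves the second assertion.

\end{document}
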